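# The Bethe lattice spin glass with unimodal couplings: one free energy for almost all regular lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spin glass on the Bethe lattice is usually defined on a uniformly random regular graph. We ask how much its free energy owes to this choice. We consider Ising spins in zero field, at any connectivity $k+1\ge3$ and any temperature, with independent, symmetric, unimodal, integrable couplings (Gaussian, for instance, but not $\pm J$). We prove that a regular graph whose free energy per spin is not close to the Mézard–Parisi value must be predictable: a positive fraction of its bonds can be recovered from the others and a bounded number of bits per site. Consequently, a graph with $N$ sites and maximal degree $D$ has at most $A^ND^{((k+1)/2-\alpha)N}$ exceptional $(k+1)$-regular spanning subgraphs, where $A$ and $\alpha>0$ do not depend on the graph. The Mézard–Parisi value is therefore the limit for random layered lattices over any regular base as the number of layers grows, and for random regular subgraphs of the hypercube as the dimension grows.

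## I. Introduction

The cavity method uses only the local tree structure of a lattice. A spin glass, however, is frustrated by loops, and a tree has none. Mézard and Parisi [1] pointed out that the Bethe lattice spin glass is for this reason ambiguous, and they settled the matter by defining it on a uniformly random regular graph. This leaves open whether their solution describes the Bethe lattice or just one way of closing its loops. For an antiferromagnet the way matters a great deal, as bipartite graphs show.

Much is now known about the uniform ensembles. Interpolation shows that the hierarchical cavity functionals are bounds [2,3,4]. For graphs with Poisson degrees, the matching bound was recently proved by OpenAI [5] and by Panchenko [6]. For random regular graphs, Coja-Oghlan and Perkins [7] obtained a variational formula over a larger class of order parameters.

Less is known about other lattices of fixed connectivity. The free energy is the same on all locally tree-like regular graphs for the ferromagnet [8], and for spin glasses under a high temperature spectral condition [9]. The results on geometry that reach the glassy phase concern other regimes: the Kac limit under a positivity condition [10], multi-species fully connected models [11,12], and the Edwards–Anderson model as its connectivity diverges [13,14].

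In this paper we keep the connectivity fixed, allow any temperature, and assume nothing about the ensemble of graphs. For symmetric unimodal couplings, we prove an alternative which holds for each regular graph: either its free energy is close to the Mézard–Parisi value, or many of its bonds can be guessed from the others. The second case is very rare in every geometry which offers each site many possible neighbours.

Several ingredients have precedents.

- We use the gauge transformation familiar from Nishimori's work [15] to obtain a log-concave measure. We were led to this by the concavity of the Gaussian free energy in the bond variances stated in [14], and we claim no priority for log-concavity in the unperturbed model.
- Attaching a hierarchy of fields and comparing free energies at contact points is the Hamilton–Jacobi method of Mourrat [16].
- Lemma 4 is a local form of the approximate reproducibility behind [5,6].
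- The covariance bound of Lemma 1 is a relative of the one used in stochastic localization [17].

Section II defines the lattices and states the results. Section III sets up the cavity method with many levels. Section IV proves that cavity spins are stable and nearly independent on an arbitrary graph. In Section V we show that a failure of the cavity approximation reveals bonds. Section VI compares an unpredictable graph with a highly symmetric one and finishes the proof. Section VII discusses what remains open, and two appendices contain auxiliary proofs.

## II. The Bethe lattice and its realizations

### A. The lattices

Put $d=k+1\ge3$ and give each of $N$ sites $d$ numbered legs. A *regular graph* $G$ is a pairing of the legs into bonds. Loops and multiple bonds are allowed, and a simple graph is turned into a pairing by a fixed numbering rule. If $B$ is a set of bonds, $G\setminus B$ is the partial pairing in which their legs are left bare. The free energy per spin is

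$$
f(G)=-\frac1{\beta N}\,E_J\ln\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\beta\sum_{e=\langle xy\rangle}J_e\sigma_x\sigma_y\Big).
$$

At $\beta=\infty$ it denotes the mean ground state energy per spin. The couplings are independent with law $P$. We assume that $E|J|<\infty$ and that $P$ is *symmetric and unimodal*, that is, a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$.

Here are three ways of realizing a Bethe lattice.

- **A)** The uniformly random simple $d$-regular graph, as in [1].
- **B)** The $M$-layer lattice [18] over any simple $d$-regular graph, for instance a periodic cubic lattice when $d=6$. Each site is copied $M$ times, and each bond is replaced by an independent uniform matching between the copies of its two legs.
- **C)** A uniformly random $d$-regular spanning subgraph of any simple bipartite $D$-regular graph, $D\ge d$, for instance the hypercube $\{0,1\}^D$.

### B. A variational formulation

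Fix $0=m_0<m_1<\dots<m_L=1$. A *cascade* is a sequence of random variables $\omega=(\omega_0,\dots,\omega_L)$ with values in standard Borel spaces. We write $E_\ell$ for the expectation given $\omega_0,\dots,\omega_\ell$. For a weight $W(\omega)>0$ put

$$
W_L=W,\qquad W_{\ell-1}=\big(E_{\ell-1}W_\ell^{m_\ell}\big)^{1/m_\ell},\qquad \mathcal L(W)=E\ln W_0. \tag{1}
$$

A *cavity spin* is a function $s(\omega)\in[-1,1]$ of a cascade. Couplings always belong to level $0$, and we write $\theta=\tanh\beta J$. Ising spins are uniform and belong to level $L$. With independent copies $s_i$ of $s$, define

$$
\mathcal P(s)=\mathcal L\Big(\prod_{i=1}^d(1+\theta_i\sigma s_i)\Big)-\frac d2\,\mathcal L(1+\theta s_1s_2),
$$

$$
-\beta f_{MP}=\ln2+\frac d2E\ln\cosh\beta J+\inf_{L,m,s}\mathcal P(s). \tag{2}
$$

The one step solution of [1] has $L=2$, with $m_1$ the Parisi parameter and $s=\tanh\beta h$. There $\omega_0$ selects a distribution of cavity fields and $\omega_1$ selects the field $h$. At zero temperature $f_{MP}$ means the limit $\beta\to\infty$, whose existence is part of the proof.

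### C. The results

**Theorem.** *Fix $d\ge3$, a law $P$ as above, $0<\beta\le\infty$ and $\eta>0$. There are $\alpha>0$, $\Lambda<\infty$ and a rule $\mathcal C$ which assigns to every partial pairing on $N$ sites a list of at most $e^{\Lambda N}$ regular graphs, with the following property. Every regular graph $G$ satisfies at least one of:*

1. *$|f(G)-f_{MP}|\le\eta$;*
2. *$G\in\mathcal C(G\setminus B)$ for some set $B$ of at least $\alpha N$ of its bonds.*

In the second case we call $G$ *predictable*.

**Corollary 1.** *There is a constant $A$, depending only on $d,P,\beta,\eta$, such that every simple graph with $N$ sites and maximal degree $D$ has at most*

$$
A^ND^{(d/2-\alpha)N}
$$

*$d$-regular spanning subgraphs $G$ with $|f(G)-f_{MP}|>\eta$.*

**Corollary 2.** *For the lattices A, B and C, the probability that $|f(G)-f_{MP}|>\eta$ is at most*

$$
(A'N^{-\alpha})^N,\qquad (A'M^{-\alpha})^N,\qquad (A'D^{-\alpha})^N
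$$

*respectively. Here $N$ is the total number of sites, and $A'$ depends only on $d,P,\beta,\eta$.*

In particular, lattice A keeps its limiting free energy after conditioning on any event of probability $N^{-o(N)}$, such as being bipartite. The order $N\ln N$ in its exponent cannot be improved unless there is no exception at all, since there are only $N^{O(N)}$ regular graphs.

**Proof of the corollaries.** A partial pairing inside the given graph is specified by choosing one leg of each bond and then its partner. There are thus at most $2^{dN}(dD)^{(d/2-\alpha)N}$ partial pairings which lack at least $\alpha N$ bonds. Each accounts for at most $e^{\Lambda N}$ predictable graphs. This proves Corollary 1.

For Corollary 2 we divide by the size of the ensemble. Ensemble A has at least $c^NN^{dN/2}$ elements. Ensemble B has $(M!)^{dN/2M}\ge(M/e)^{dN/2}$ elements, all inside one graph of degree $dM$.

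For C we may assume $D\ge2d$. By the van der Waerden inequality [19], a bipartite $D'$-regular graph on $N$ sites has at least $(D'/e)^{N/2}$ perfect matchings. Removing $d$ matchings successively produces each $d$-regular subgraph at most $(d!)^{N/2}$ times. So there are at least $c^ND^{dN/2}$ such subgraphs. ∎

## III. The cavity method with many levels

We take $\beta<\infty$ until the end of Section VI. Both $f(G)$ and $f_{MP}$ are Lipschitz functions of $P$ in the Wasserstein distance $W_1$, uniformly in $G$, because $\ln(\cosh\beta J+u\sinh\beta J)$ is $\beta$-Lipschitz in $J$ for $|u|\le1$. We may therefore assume that $P$ is a finite mixture of centred Gaussians conditioned to bounded symmetric intervals. We call these its *components*. In particular $|\theta|\le\theta_*<1$.

### A. Reweighting

A weight $W$ defines a *reweighted cascade*. The law of $\omega_0$ is unchanged, and the conditional law of $\omega_\ell$ is multiplied by $(W_\ell/W_{\ell-1})^{m_\ell}$. With $X_\ell=\ln W_\ell$, the total density is

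$$
\exp\Big(X_L-\sum_{\ell=0}^{L-1}(m_{\ell+1}-m_\ell)X_\ell\Big). \tag{3}
$$

If $|\ln W|\le a$, this density and each conditional factor lie between $e^{-2a}$ and $e^{2a}$. Backward induction in (1) gives

$$
\mathcal L(WW')=\mathcal L(W)+\mathcal L^*(W'), \tag{4}
$$

where $\mathcal L^*$ is computed in the cascade reweighted by $W$. It also shows that successive reweightings compose, and that independent cascades remain independent when reweighted separately.

Suppose that the levels are independent before reweighting. Differentiating (1) twice with respect to variables of levels at most $\ell$ gives, with reweighted expectations,

$$
\nabla^2X_\ell=E_\ell\nabla^2X_L+\sum_{i>\ell}m_iE_\ell\operatorname{Cov}_{i-1}(E_i\nabla X_L)\ \ge\ E_\ell\nabla^2X_L+m_1\operatorname{Cov}_\ell(\nabla X_L). \tag{5}
$$

### B. Expansion in replicas

Let $T$ be a finite planar rooted tree with its root at level $j$ and all its $|T|$ leaves at level $L$. Given $\omega_0,\dots,\omega_j$, continue the cascade independently along the different branches of $T$. This produces one replica for each leaf. For a function $u(\omega)$, let $u^T$ be the conditional expectation of the product of $u$ over these replicas.

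Take $W=1-u$ with $\sup|u|<1$, and write $W_\ell^{m_\ell}=1-v_\ell$. Then

$$
v_\ell=1-(1-E_\ell v_{\ell+1})^{m_\ell/m_{\ell+1}},\qquad -\ln W_0=\frac1{m_1}\sum_{r\ge1}\frac{(E_0v_1)^r}{r}.
$$

For $0<\mu<1$, the Taylor coefficients of $1-(1-v)^\mu$ are positive. The first is $\mu$ and the others are at most $\mu(1-\mu)$. Repeated substitution therefore gives absolutely convergent expansions with strictly positive coefficients:

$$
W_j^{m_j}=1-\sum_{T\text{ rooted at }j}w_j(T)\,u^T\quad(j\ge1),\qquad 
\mathcal L(1-u)=-\sum_{T\text{ rooted at }0}w(T)\,Eu^T. \tag{6}
$$

Taking $u$ constant shows that $\sum_{|T|=r}w(T)=1/r$.

Call a vertex with at least two children a *branch point*. When $m_\ell=\ell/L$,

$$
w(T)\le L^{-(\text{number of branch points of }T)}. \tag{7}
$$

To see this, multiply the coefficient of a vertex at level $\ell$ with $r$ children by $m_{\ell+1}^r/m_\ell$, or by $m_1^r$ at the root. These multipliers have product one. The new coefficient is $1$ if $r=1$ and at most $1/L$ otherwise.

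### C. Free energy shifts

The *type* of a cavity spin $s$ is the family of numbers $s(T)=Es^T$, over trees rooted at $0$. We use the same letter for a spin and its type. Put

$$
c(T)=w(T)E\theta^{|T|},\qquad \langle s,s'\rangle=\sum_Tc(T)s(T)s'(T),\qquad \|s\|^2=\langle s,s\rangle.
$$

The coefficients $c(T)$ are nonnegative and summable, and they vanish when $|T|$ is odd. By (6), a fresh bond between two spins $s,s'$ of the same cascade produces the shift

$$
\mathcal L(1+\theta ss')=-\langle s,s'\rangle-\sum_Tc(T)\operatorname{Cov}\Big(\prod_{\text{leaves of }T}s,\ \prod_{\text{leaves of }T}s'\Big). \tag{8}
$$

For independent spins the last sum is zero. The cavity approximation consists in dropping it.

## IV. Stability and independence of the cavity spins

Fix a small $\varepsilon>0$. Choose $n$ with $\sum_{r>n}\theta_*^r\le\varepsilon^2/4$, then a large $L$, and then a small $\rho\le\varepsilon$. Set $m_\ell=\ell/L$. Constants $C$ depend only on $d,\beta,P$, and constants $C_n$ also on $n$. Constants $K$ may depend on all these parameters, but never on a graph.

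### A. The probes

We add a small term at each site which allows the type of its spin to be measured. Let $z_x$ be independent standard Gaussians of level $0$. Let $\xi_x$ be independent standard Gaussian vectors, each coordinate of which is assigned to one of the levels $1,\dots,L$.

A *system* $H$ is a finite multigraph with a component of $P$ specified on each bond. Put

$$
F(H)=\mathcal L\Big(\prod_{e=\langle xy\rangle}(1+\theta_e\sigma_x\sigma_y)\prod_xe^{U(z_x\sigma_x,\xi_x)}\Big). \tag{9}
$$

In the rest of this section, expectations refer to the cascade reweighted by the weight in (9). Fix a smooth odd function $\chi$ with $|\chi|\le1$, equal to the sign outside $[-\rho,\rho]$, and put $S_x=\chi(z_x\sigma_x)$.

**Lemma 1.** *One can choose the vector $\xi$, the function $U$, and a function $O^T(z,\xi)$ for each tree $T$ with $|T|\le n$ rooted at a level $j\ge1$, as follows. The functions are smooth and bounded, with bounded first and second derivatives, and $|U|\le\rho$, $\|\nabla^2U\|\le1/4$. In every system, $O_x^T=O^T(z_x\sigma_x,\xi_x)$ satisfies*

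$$
|E_{j-1}O_x^T-E_{j-1}S_x^T|\le\rho. \tag{10}
$$

*For $j=L$ one has $O_x^T=S_x$. For all real coefficients $u_x$ and $1\le\ell\le L$,*

$$
E_{\ell-1}\operatorname{Var}_\ell\Big(\sum_xu_xO_x^T\Big)\le K\sum_xu_x^2+\rho\Big(\sum_x|u_x|\Big)^2. \tag{11}
$$

The proof is in Appendix I. Since $|U|\le\rho$, averaging over the components gives

$$
-\beta f(G)=\ln2+\frac d2E\ln\cosh\beta J+\frac1NEF(G)+O(\varepsilon). \tag{12}
$$

### B. Gauge invariance and convexity

Let $Y$ be the vector of all the variables $J_e\sigma_x\sigma_y$, $z_x\sigma_x$ and $\xi_x$ of $H$.

**Lemma 2.** *If $\phi$ is $1$-Lipschitz, then $\operatorname{Var}\phi(Y)\le K$. Adding $b$ bonds to $H$ changes $E\phi(Y)$ by at most $K\sqrt b$.*

**Proof.** The factors $\cosh\beta J_e$ cancel in (3), so we may use the bond weights $e^{\beta J_e\sigma_x\sigma_y}$. Then $X_L$ is a function of $Y$. Flipping a spin, its $z_x$ and the couplings joining it to other sites preserves the prior law and $X_L$. Hence each $X_\ell$ with $\ell<L$ is also invariant.

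It follows that $Y$ has the prior density of $(J,z,\xi)$, multiplied by (3) evaluated with all spins equal to $+1$.

For every spin configuration, $X_L$ is the sum of a linear function of $J$ and a function of $(z,\xi)$ whose Hessian has norm at most $1/4$. By (5), $\nabla^2X_\ell\ge-\Pi/4$, where $\Pi$ projects on the coordinates $(z,\xi)$. The coefficients $m_{\ell+1}-m_\ell$ are positive and sum to one. Thus the density of $Y$ is $e^{-V}$ on a product of intervals, with $\nabla^2V\ge\kappa>0$, where $\kappa$ depends only on the components.

For such a density, the Bakry–Émery criterion and Herbst's argument [20] give

$$
\ln Ee^{\lambda(\phi-E\phi)}\le\lambda^2/2\kappa\qquad(\lambda\in\mathbb R).
$$

So $\operatorname{Var}\phi\le1/\kappa$, and a change of law of relative entropy $I$ changes $E\phi$ by at most $\sqrt{2I/\kappa}$. Adding $b$ bonds is a reweighting with $|\ln W|\le Cb$, so $I\le2Cb$. ∎

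### C. Stability

Let $\pi_x(H)$ be the type of $\sigma_x$ in $H$. For a bond $e=\langle xy\rangle$ of $H$, its *cavity data* are

$$
Z_e(H)=\big(F(H)-F(H\setminus e),\ \pi_x(H\setminus e),\ \pi_y(H\setminus e)\big).
$$

**Lemma 3.** *There are approximations $\hat\pi_x(H)$ and $\hat Z_e(H)$, with values in fixed finite dimensional spaces and errors at most $\varepsilon$ in each entry, with the following property. If $H$ and $H'$ differ by $b$ bonds, then*

$$
\sum_x\|\hat\pi_x(H)-\hat\pi_x(H')\|^2\le Kb,\qquad 
\sum_e\|\hat Z_e(H)-\hat Z_e(H')\|^2\le Kb. \tag{13}
$$

*The second sum is over any set of common bonds which meets each site at most $d$ times.*

**Proof.** We define each coordinate of the approximations as the expectation of a bounded, $K$-Lipschitz, local function of $Y$.

Set to zero the coordinates of trees which are odd, have more than $n$ leaves, or branch at the root. By (7), this costs at most $\varepsilon^2/4+C_n/L$ in squared norm. Any other tree $T$ is a root joined to a tree $T'$ rooted at level $1$. Since $|T|$ is even, the products of $\sigma_x$ and of $S_x$ over its leaves agree unless $|z_x|\le\rho$. By (10), $EO_x^{T'}$ is within $C\rho$ of $\pi_x(H)(T)$. This defines $\hat\pi_x$.

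For the type in $H\setminus e$, use $O_x^{T'}\varphi(Y_e)$, where $Y_e=J_e\sigma_x\sigma_y$. Here $\varphi\ge0$ is even, Lipschitz and supported near zero, with $E\varphi(J_e)=1$. If its support is small enough, then on that support the bond changes $S_x^T$ by at most $\rho$.

For the shift, let $p$ be the density of $J_e$, and let $\bar p(u)=\int_u^\infty p$. With exponential bond weights, $\partial X_0/\partial J_e=\beta E_0\sigma_x\sigma_y$. Integrating from $0$ to $J_e$ gives

$$
F(H)-F(H\setminus e)=\beta E\Big[\operatorname{sgn}(Y_e)\frac{\bar p(|Y_e|)}{p(Y_e)}\Big]-E\ln\cosh\beta J_e.
$$

The function in brackets is bounded, and Lipschitz apart from its jump at zero. Smoothing the jump costs as little as we wish, because $|Y_e|=|J_e|$ has a fixed law.

Each coordinate of $Y$ enters boundedly many of the functions in either sum of (13). A linear combination of these functions with a unit vector of coefficients is therefore $K$-Lipschitz. Apply Lemma 2 between $H\cap H'$ and each of $H,H'$, and maximize over the coefficients. ∎

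### D. Independence

Let $g_H(x,y)$ be the change of $F$ when a fresh bond $\langle xy\rangle$ is added, averaged over its component.

**Lemma 4.** *There is $R<\infty$ such that, for every system $H$ and every site $x$, fewer than $R$ sites $y$ violate*

$$
|g_H(x,y)+\langle\pi_x(H),\pi_y(H)\rangle|\le\varepsilon.
$$

**Proof.** Fix a set $\mathcal Y$ of $R$ sites. For a tree $T$ rooted at $0$, let $\tau_y$ be the product of $S_y$ over the leaves. Let $v(T)$ be the largest variance of $\sum_{y\in\mathcal Y}u_y\tau_y$ over coefficients $|u_y|\le1/R$. We shall prove

$$
\sum_{2\le|T|\le n}w(T)v(T)\le C_n(1/L+\rho+K/R). \tag{14}
$$

This is enough. In (8), the trees with more than $n$ leaves contribute at most $\varepsilon^2/4$, and replacing $\sigma$ by $S$ costs $C\rho$. Choosing the signs of the $u_y$ shows that the average of $|\operatorname{Cov}(\tau_x,\tau_y)|$ over $\mathcal Y$ is at most $\sqrt{v(T)}$. By (14) and Cauchy–Schwarz, the average error over $\mathcal Y$ is less than $\varepsilon$ when $L$, $1/\rho$ and $R$ are successively chosen large. So not all sites of $\mathcal Y$ can violate the bound.

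Trees which branch at the root contribute $C_n/L$ to (14). For any other tree, call its branch points and leaves *nodes*. They cut it into segments. Reveal the cascade segment by segment, parents first, including $\omega_0$ in the first segment. The variance is the sum of the mean squares of the resulting martingale increments.

Consider a node $a$ at level $j$, with subtree $T_a$. Along the path to $a$, put

$$
M_{y,i}=E_iS_y^{T_a},\qquad D_i(T_a)=\frac1R\sum_{y\in\mathcal Y}E(M_{y,i}-M_{y,i-1})^2\qquad(i\le j).
$$

Then $\sum_iD_i(T_a)\le1$.

Suppose the segment ending at $a$ starts from a branch point at level $\ell$. Its increment is $\sum_yu'_y(M_{y,j}-M_{y,\ell})$, where $u'_y$ is already revealed and $|u'_y|\le1/R$. We split the segment into at most three parts.

- The first step has mean square at most $D_{\ell+1}(T_a)$.
- The part from $\ell+1$ to $j-1$ has mean square at most $K/R+C\rho$, by (10) and by (11) at level $\ell+1$. If $a$ is a leaf, this estimate extends to $j$, since then $O_y^{T_a}=S_y$.
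- If $a$ is a branch point, the last step has mean square at most $D_j(T_a)$.

For the first segment the coefficients are deterministic. Lemma 2 and (10) bound its whole contribution up to level $j-1$ by $K/R+C\rho$, and its last step again costs $D_j(T_a)$.

At a branch point $a$, the variable $S_y^{T_a}$ is the product of the level $j$ values of the martingales of the next nodes $a'$. Comparing it with the product of their level $j-1$ values gives $D_j(T_a)\le n\sum_{a'}D_j(T_{a'})$. Altogether,

$$
v(T)\le C_n\Big(\rho+\frac KR+\sum_a\big[D_{\ell(a)}(T_a)+D_{\ell(a)+1}(T_a)\big]\Big).
$$

The sum is over all nodes but the first, and $\ell(a)$ is the level of the preceding branch point.

A tree is specified by one of $C_n$ shapes and the levels of its branch points. By (7), each of these levels carries a weight at most $1/L$. The tree $T_a$ does not depend on $\ell(a)$, so summing its term over $\ell(a)$ first gives at most $2/L$. This proves (14). ∎

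## V. The iterative approach

### A. Replacing bonds by branches

The set of all types $\pi_x(H)$ is totally bounded, since $c(T)$ is summable. Choose finitely many systems with a marked site, called *branches*, whose types $s_1,\dots,s_r$ come within $\varepsilon$ of every such type. We identify a probability vector $q$ with the mixture $\sum_iq(i)s_i$, which is again a cavity spin. Every average of types is within $\varepsilon$ of such a mixture.

To *attach* a branch at $x$ is to join $x$ by a fresh bond to the marked site of an independent copy. By (4) and (8), this changes $F$ by the free energy of the branch and exactly $-\langle\pi_x(H),s_i\rangle$. Disconnected parts do not affect each other, so in Lemma 3 an attachment counts as one bond.

The first inequality of (13) and Lemma 4 give the following fact, after increasing $R$.

> **(∗)** In each system, every site has a list of at most $R$ sites such that, if neither of $x,y$ is in the list of the other, then $|g_H(x,y)+\langle\pi_x,\pi_y\rangle|\le\varepsilon$, and attaching a branch at one of them changes the type of the other by at most $3\varepsilon$.

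Let $G$ be a regular graph, let $0\le t\le1$, and let $q=(q_h)$ assign a mixture to each leg. Independently keep each bond with probability $t$. Otherwise cut it, and attach to each of its legs $h$ an independent branch drawn from $q_h$. Draw the components of all these bonds at random.

Let $\Gamma(t,q)$ be $1/N$ times the mean of $F$, with the free energies of the branches subtracted. It is a polynomial in $t$ and $q$, and $\Gamma(1,q)=EF(G)/N$.

Let $H_B$ be this random system with the legs of the bonds in $B$ left bare. For two bare legs $h,h'$, consider five means over $H_B$:

- the mean shift $g$ on joining them;
- the mean types $\pi_h,\pi_{h'}$ of their sites;
- the mean type $p_h$ at $h$ after a branch drawn from $q_{h'}$ is attached at $h'$, and likewise $p_{h'}$.

Their *defect* is

$$
\Delta_B(h,h')=|g+\langle\pi_h,\pi_{h'}\rangle|+\|p_h-\pi_h\|+\|p_{h'}-\pi_{h'}\|.
$$

For a bond $e=\{h,h'\}$, put $\Delta_e=\Delta_{\{e\}}(h,h')$, and let $\Delta(t,q)$ be its average over the bonds. Use the five means for $B=\{e\}$. Keeping $e$ contributes $g$, while attaching its two branches successively contributes $-\langle\pi_{h'},q_{h'}\rangle-\langle p_h,q_h\rangle$. Hence

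$$
\partial_t\Gamma=\frac1N\sum_{\{h,h'\}\in G}\big[-\langle p_h,p_{h'}\rangle+\langle p_h,q_h\rangle+\langle p_{h'},q_{h'}\rangle\big]+O(\Delta). \tag{15}
$$

The derivative of $\Gamma$ when $q_h$ moves towards a mixture $s$ is exactly

$$
-\frac{1-t}N\langle p_h,s-q_h\rangle. \tag{16}
$$

We shall use concentration in the Hamming distance [20]. For a family of independent variables and uniform permutations with $m$ coordinates in all, the $um$-neighbourhood of an event of probability at least $1/2$ has probability at least $1-2e^{-cu^2m}$.

### B. A large defect reveals bonds

**Proposition 1.** *There are $\alpha,\Lambda$ and a rule $\mathcal C$ such that $G$ is predictable whenever $\Delta(t,q)>C_0\varepsilon$ for some $q$ and some $t\in[\varepsilon,1-\varepsilon]$. The constant $C_0$ depends only on $d,\beta,P$.*

**Proof.** For bounded $N$ the rule can list all graphs, so we take $N$ large.

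*Step 1: the defects survive the removal of many bonds.* Fix a small $\delta>0$. Round $t$ and each $q_h$ to a fixed finite grid, fine enough that the random choices at each bond can be coupled to agree with probability $1-\delta$. From now on $H_B$ and $\Delta_B$ use the rounded parameters, while $\Delta_e$ uses the original ones. Put each bond in $B$ independently with probability $\delta$.

The original system and $H_B$ differ on average by at most $C\delta N$ bonds. For a bond $e\notin B$, the means $g,\pi_h,\pi_{h'}$ are conditional means of $Z_e$, given that $e$ is kept. The means $p_h,p_{h'}$ are conditional means of entries of the cavity data of the attaching bonds, given that $e$ is cut. Both events have probability at least $\varepsilon/2$. Requiring also that the coupling agree at $e$ changes these means by $O(\delta/\varepsilon)$. Thus (13) and Cauchy–Schwarz give

$$
\sum_eE_B\,|\Delta_{B\cup\{e\}}(e)-\Delta_e|\le(C\varepsilon+K\sqrt\delta)N.
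$$

Choose $\delta$ with $K\sqrt\delta\le\varepsilon$. The event $e\in B$ is independent of $B\cup\{e\}$. For any given constant $C_1$, a large enough $C_0$ therefore ensures that

$$
\sum_{e\in B}\big(\Delta_B(e)-C_1\varepsilon\big)\ge\varepsilon\delta N \tag{17}
$$

in expectation. Fix a set $B$ for which (17) holds.

*Step 2: a leg has a large defect with few others.* We construct a list of bounded size for each site, and numbers $a_x\ge0$ with $\sum_xa_x\le\varepsilon\delta N/2d$. They depend only on $G\setminus B$ and the rounded parameters. For bare legs $h,h'$ at sites $x,y$, neither of which lists the other, they will satisfy

$$
\Delta_B(h,h')\le C_1\varepsilon+a_x+a_y, \tag{18}
$$

with $C_1$ depending only on $d,\beta,P$.

First put in the list of $x$ every site which belongs to its list (∗) with probability at least $\varepsilon$ under $H_B$. There are at most $R/\varepsilon$ of them. For the remaining pairs,

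$$
\Delta_B(h,h')\le C\varepsilon+|\Sigma_{xy}|,\qquad 
\Sigma_{xy}=E\langle\hat\pi_x-E\hat\pi_x,\ \hat\pi_y-E\hat\pi_y\rangle,
$$

where $E$ averages over $H_B$.

We claim that, for every $\gamma>0$ and large $N$, one can write $\Sigma=\Sigma'+\Sigma''$, with both terms positive semidefinite, $\operatorname{tr}\Sigma'\le\gamma N$, and $\|\Sigma''\|$ bounded independently of the graph.

It suffices to treat one of the finitely many coordinates of $\hat\pi$. Let $\mathbf v\in\mathbb R^N$ be its centred vector of values on the sites of $G$. Then $|\mathbf v|^2\le KN$. By (13), changing the choices at $uN$ bonds moves $\mathbf v$ by at most $\sqrt{KuN}$. Hamming concentration gives, for every $\gamma'>0$, every unit vector $\mathbf u$ and large $N$,

$$
\operatorname{Prob}\big(|\mathbf u\cdot\mathbf v|>\sqrt{\gamma'N}\big)\le e^{-c'N},\qquad c'=c'(\gamma',K)>0.
$$

Let $Q$ project on the eigenvectors of $\operatorname{Cov}(\mathbf v)$ with eigenvalue greater than $\lambda$. Its rank is at most $KN/\lambda$, so the unit sphere of its range has a $1/2$-net with at most $5^{KN/\lambda}$ points. For a large constant $\lambda$, a union bound over this net gives $E|Q\mathbf v|^2\le5\gamma'N$. This proves the claim.

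Take $\gamma=\varepsilon\delta/d$ and $a_x=\Sigma'_{xx}/2$, so that $|\Sigma'_{xy}|\le a_x+a_y$. Add to the list of $x$ all sites with $|\Sigma''_{xy}|>\varepsilon$. There are at most $\|\Sigma''\|^2/\varepsilon^2$ of them. This proves (18).

*Step 3: guessing.* Let $B^*$ consist of the bonds of $B$ one of whose sites lists the other. Each $a_x$ occurs at most $d$ times in a sum over bonds, and all defects are at most $C$. So (17) and (18) give $|B^*|\ge\alpha N$, with $\alpha=\varepsilon\delta/2C$.

Suppose we are given $G\setminus B^*$ and the following information:

- the set of legs of $B$;
- the rounded parameters;
- at one leg of each bond of $B^*$, the position of the other site in the list and the number of the other leg.

We can then compute $G\setminus B$, the lists, and finally $G$. The information has at most $e^{\Lambda N}$ possible values. The rule $\mathcal C$ lists the outcomes for all of them. ∎

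### C. Layered lattices have a small defect

Take the $M$-layer lattice over a fixed regular graph, which need not be simple. Use the same $q_h$ on all copies of a leg. Include the random matchings in all the averages which define $\Gamma$ and the five means. These means are then the same for all copies of a bond, and (15) and (16) hold with the sites and legs of the base.

**Proposition 2.** *For $M$ large enough, depending on the base, $\Delta(t,q)\le C\varepsilon$ for all $q$ and all $t\in[\varepsilon,1-\varepsilon]$.*

**Proof.** Fix a bond of the base. Mark each of its $M$ copies with probability $\delta$, and leave the marked legs bare. Call the resulting system $H$.

Apply (13) to these $M$ copies, as in Step 1. It shows that each of the five means is within $C\varepsilon+K\sqrt\delta\le C\varepsilon$ of the expectation of $(\delta M)^{-1}$ times the sum of the corresponding quantity in $H$ over the marked copies.

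Given $H$, the missing matching is uniform. Its size divided by $\delta M$ tends to one. Only a fraction $O(R/\delta M)$ of the possible pairs is excluded by (∗). The defect is therefore at most

$$
C\varepsilon+\big|E\langle\mathbf a,\mathbf a'\rangle-\langle E\mathbf a,E\mathbf a'\rangle\big|+o(1),
$$

where $\mathbf a$ and $\mathbf a'$ are $(\delta M)^{-1}$ times the sums of $\hat\pi$ over the bare legs at the two ends.

The matchings, marks and other choices have $O(M)$ coordinates, because the base is fixed. By (13), changing $uM$ of them moves $\mathbf a$ by at most $K(u/\delta+\sqrt{u/\delta})$. Hamming concentration shows that the variance of $\mathbf a$ tends to zero. All these estimates are uniform in $t$ and $q$. ∎

## VI. Solving the interpolation

Let $G$ be a graph which is not predictable. Its mean types may vary from leg to leg. We avoid computing them by comparing $G$ with a lattice on which they are fixed by symmetry.

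### A. A symmetric cover

We use the regular cover of a map [21]. Let $I$ be the set of legs of $G$. Let $\mathsf r$ rotate cyclically the legs at every site, and let $\mathsf i$ exchange the two legs of every bond. These permutations have orders $d$ and $2$, and they generate a finite group $\mathcal A$.

Define a regular graph $\tilde G$ with leg set $\mathcal A\times I$. Its sites are the orbits of $(a,h)\mapsto(\mathsf ra,h)$, and its bonds are the orbits of $(a,h)\mapsto(\mathsf ia,h)$. The projection $(a,h)\mapsto a(h)$ maps each site bijectively onto a site of $G$, and each bond onto a bond. All its fibres have the same size.

For $b\in\mathcal A$ and any permutation $b'$ of $I$, the map

$$
(a,h)\longmapsto(ab^{-1},b'(h))
$$

is an automorphism of $\tilde G$. These automorphisms are transitive on the legs. Those with $b'=b$ preserve the projection and are transitive on each fibre.

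Take the $M$-layer lattice over $\tilde G$, with $M$ as in Proposition 2. Give each leg the mixture $q_h$ of its projection in $G$, and call the interpolating free energy $\tilde\Gamma(t,q)$. By symmetry, its mean types $\tilde p_h$ depend only on the projection. Hence $\tilde\Gamma$ satisfies (15) and (16) on the legs of $G$, with $\tilde p_h$ in place of $p_h$. Moreover $\tilde\Gamma(0,q)=\Gamma(0,q)$, since at $t=0$ both systems consist of the same isolated stars in the same proportions.

### B. Comparison of the two lattices

Put $V(t)=\max_q[\Gamma(t,q)-\tilde\Gamma(t,q)]$. It is $C$-Lipschitz and $V(0)=0$. Wherever $V$ is differentiable, $V'$ equals $\partial_t(\Gamma-\tilde\Gamma)$ at any maximizer. At such a maximizer, for $t<1$, formula (16) gives

$$
\langle p_h-\tilde p_h,q_h\rangle\le\langle p_h-\tilde p_h,s\rangle
$$

for every mixture $s$. Up to $C\varepsilon$, this also holds for every mean type $s$.

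For a bond $\{h,h'\}$, use $s=p_{h'}$ at $h$ and $s=\tilde p_h$ at $h'$. The difference of the brackets in (15) is then at most

$$
-\langle p_h,p_{h'}\rangle+\langle\tilde p_h,\tilde p_{h'}\rangle+\langle p_h-\tilde p_h,p_{h'}\rangle+\langle p_{h'}-\tilde p_{h'},\tilde p_h\rangle+C\varepsilon=C\varepsilon.
$$

By Propositions 1 and 2, both defects are at most $C\varepsilon$ on $[\varepsilon,1-\varepsilon]$. The two end intervals cost $C\varepsilon$. So $V(1)\le C\varepsilon$. Exchanging the two lattices gives

$$
\Big|\frac1NEF(G)-\tilde\Gamma(1)\Big|\le C\varepsilon, \tag{19}
$$

where we omit $q$, which plays no role at $t=1$.

### C. Equivalence with the variational formula

Now give all legs the same mixture $q$. By transitivity, all $\tilde p_h$ are equal to one type $p$. Put

$$
\Phi(t)=\min_q\Big[\tilde\Gamma(t,q)+\frac d2(1-t)\|q\|^2\Big].
$$

Then $\Phi(1)=\tilde\Gamma(1)$. By (4) and (8), $\Phi(0)$ is within $\rho$ of $\mathcal P_\varepsilon=\min_q\mathcal P(q)$, a number which does not depend on $G$.

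At a minimizer, (16) gives $\langle q-p,s-q\rangle\ge0$ for all mixtures $s$. Taking $s$ within $\varepsilon$ of $p$ yields $\|p-q\|^2\le C\varepsilon$. By (15), for almost every $t\in[\varepsilon,1-\varepsilon]$,

$$
\Phi'(t)=-\frac d2\|p-q\|^2+O(\varepsilon)=O(\varepsilon).
$$

Together with (19), this shows that every graph which is not predictable satisfies

$$
\Big|\frac1NEF(G)-\mathcal P_\varepsilon\Big|\le C\varepsilon. \tag{20}
$$

Clearly $\mathcal P_\varepsilon\ge\inf\mathcal P$. For the converse, take a uniformly random pairing. There are $(dN-1)!!\ge c^NN^{dN/2}$ pairings, so the count in the proof of Corollary 1 shows that it is predictable with probability tending to zero. The bound of Appendix II and (20) then give $\mathcal P_\varepsilon\le\inf\mathcal P+C\varepsilon$.

By (12), every graph which is not predictable satisfies $|f(G)-f_{MP}|\le C\varepsilon$. Since $C$ does not depend on $\varepsilon$, this proves the theorem for finite $\beta$.

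Finally, $f(G)$ is within $(\ln2)/\beta$ of its zero temperature value for every $G$. Applying the result just proved to random pairings shows that $f_{MP}$ has a limit as $\beta\to\infty$, and is within $(\ln2)/\beta$ of it. The zero temperature statement follows by taking a large finite $\beta$. ∎

## VII. Conclusion

For symmetric unimodal couplings, the free energy obtained from the cavity method belongs to a much wider class of lattices than the one used to define it. The loops may be closed inside a finite dimensional geometry with many layers, inside a hypercube, or under any constraint which leaves enough freedom to the bonds. No positivity of the adjacency matrix is needed, and no knowledge of the pattern of replica symmetry breaking.

The result has two limitations. First, unimodality enters through Lemma 2, so the binary couplings studied numerically in [1] are not covered. Second, we have not proved that large girth alone suffices, and the theorem does not decide the free energy of one explicitly given sequence of graphs. By Section VI, the girth question would be settled by showing that the defect $\Delta$ is small when short loops are rare.

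## Appendix I: Construction of the probes

We prove Lemma 1 in three steps.

**Test functions.** For each $1\le j\le L$ there is a smooth, compactly supported function $\zeta(\xi_j,\dots,\xi_L)$ of one Gaussian per level, with $|\zeta|\le1$, which has the following property. The constant $1$ and the functions $\zeta^T(\xi_j)$ are linearly independent in $L^2$, when $T$ runs over the isomorphism classes of trees rooted at $j$ with at most $n$ leaves.

It is enough to find a measurable $\zeta$. Indeed, $\zeta^T$ depends continuously on $\zeta$ in $L^2$, and linear independence is an open condition. For $j=L$, any nonconstant $\zeta$ will do.

Suppose the claim holds at level $j+1$, and let $\mathbf F(\xi_{j+1})$ be the vector of the corresponding tree functions. Its range lies in no affine hyperplane. So there are points $y_0,\dots,y_r$ such that the $\mathbf F(y_i)$ span a simplex of full dimension. Use $\xi_j$ to generate a uniform probability vector $\lambda$, and $\xi_{j+1}$ to choose $y_i$ with probability $\lambda_i$. Feed $y_i$ to the old $\zeta$ as its first argument.

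The new tree functions are distinct nonconstant monomials in the coordinates of $\sum_i\lambda_i\mathbf F(y_i)$. This vector is uniform on the simplex, so the claim follows.

**Measuring the trees.** For each $j<L$, give every site $x$ fresh variables and a factor $\Psi=1-aS_x\zeta$, with $a$ small. Mark by $\circ$ the reweighted cascade containing all factors except this one. There the variables of $\zeta$ are independent of everything else, and (6) gives

$$
\Psi_j^{m_j}=1-\sum_T\bar w_j(T)\,a^{|T|}\,S_x^{T,\circ}\,\zeta^T.
$$

The sum is over isomorphism classes, and $\bar w_j(T)>0$ is the total weight of a class.

By linear independence, for $|T|\le n$ there is a smooth, compactly supported function $b^T(\xi_j)$ with $Eb^T=0$ and $E[b^T\zeta^{T'}]=\mathbf 1_{T'=T}$ for all $|T'|\le n$. Define

$$
O^T=-\frac{b^T}{\bar w_j(T)\,a^{|T|}}.
$$

After reweighting by $\Psi$,

$$
E_{j-1}O_x^T=\frac{E^\circ_{j-1}[O_x^T\Psi_j^{m_j}]}{E^\circ_{j-1}\Psi_j^{m_j}}=E^\circ_{j-1}S_x^{T,\circ}+O(a).
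$$

Reweighting changes each of the at most $nL$ conditional laws along the tree by a factor $1+O(a)$. We may therefore remove the marks $\circ$ at a further cost $O(a)$. These errors are uniform in the rest of the system.

Choose $a$ so that the total error is at most $\rho/2$, and so that the sum of the terms $\ln\Psi$ at a site satisfies half of the required bounds on $U$. For $j=L$, put $O^T=\chi(z)$.

**Bounding the covariances.** For each $O^T$ and each $1\le\ell<L$, add to $U$ the term $a'\psi(\vartheta)O^T$, with a fresh Gaussian $\vartheta$ of level $\ell$. Here $\psi$ is smooth and bounded, $0\le\psi'\le1$, $|\psi''|\le1$, and $\psi'=1$ on a long interval centred at zero.

We choose the interval first. We then choose $a'>0$ so small that the bounds on $U$ and (10) still hold. This is possible because the new terms at $x$ change all conditional laws by factors $1+O(a')$, while those at other sites are part of the rest of the system.

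For $\ell=L$, (11) is trivial. For $\ell<L$, fix $T$ and put $\partial=\sum_xu_x\,\partial/\partial\vartheta_x$. Given the earlier levels, the density $p$ of level $\ell$ is a Gaussian density times a multiple of $e^{m_\ell X_\ell}$. Integration by parts gives

$$
0\le E_{\ell-1}(\partial\ln p)^2=-E_{\ell-1}\partial^2\ln p=\sum_xu_x^2-m_\ell E_{\ell-1}\partial^2X_\ell.
$$

Since $\partial^2X_L\ge-\sum_xu_x^2$, formula (5) yields

$$
E_{\ell-1}\operatorname{Var}_\ell\Big(\sum_xu_x\psi'(\vartheta_x)O_x^T\Big)\le\frac2{(m_1a')^2}\sum_xu_x^2.
$$

It remains to remove $\psi'$. The conditional density of $\vartheta_x$ is at most $e^{2\rho}$ times the Gaussian density. If the interval is long enough, the conditional second moment of $(1-\psi'(\vartheta_x))O_x^T$ is at most $\rho/2$. Minkowski's inequality now gives (11). ∎

## Appendix II: The bound for random pairings

This is the bound of [2,3,4]. We include the short proof, which uses the random walk argument of Salez [22].

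**Claim.** *For a uniformly random pairing, all parameters $m_\ell$ and every cavity spin $s$,*

$$
\limsup_{N\to\infty}\frac1NE\ln\Big[2^{-N}\sum_\sigma\prod_e(1+\theta_e\sigma_x\sigma_y)\Big]\le\mathcal P(s).
$$

**Proof.** Use no probes. Choose at random $a$ disjoint pairs of legs and $b$ further legs. Put a bond on each pair, and on each of the $b$ legs put a factor $1+\theta\sigma_xs$ with an independent copy of $s$. Let $\varphi(a,b)$ be the mean of $\mathcal L$, and let $r=dN-2a-b$ be the number of bare legs.

For a tree $T$, let $\bar\tau$ be the average over the bare legs of the product of their spin over the leaves. By (4) and (6), for $r\ge2$,

$$
\varphi(a+1,b)-2\varphi(a,b+1)+\varphi(a,b)\le\sum_Tc(T)E\big[-\bar\tau^2+2\bar\tau s(T)\big]+\frac Cr\le\|s\|^2+\frac Cr.
$$

Start from $a=0$ and $b=dN-\lceil N^{2/3}\rceil$. At each step decrease $b$ by one, and with probability $1/2$ increase $a$ by one. Then $r$ performs a simple random walk. Stop when $b=0$ or when $r$ leaves $[N^{2/3}/2,\,2N^{2/3}]$. The second event has probability tending to zero.

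Each step increases the mean of $\varphi$ by at most $\|s\|^2/2+CN^{-2/3}$. Since $\varphi$ is $C$-Lipschitz in both arguments,

$$
\varphi(dN/2,0)\le\varphi(0,dN)+\frac{dN}2\|s\|^2+o(N)=N\mathcal P(s)+o(N).\qquad ∎
$$
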